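# LP-rounding approximation algorithms for the *k*-level facility location problem with submodular penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every constant $k\ge2$, we give a randomized algorithm for the metric $k$-level facility location problem with submodular penalties whose expected approximation ratio is at most
$$\min\Big\{\rho_k,\ 3-\frac1{40\lceil\sqrt k\,\rceil}\Big\}.$$
The numbers $\rho_k<3$ are explicit, with $\rho_2\le2.004$, $\rho_3\le2.06$ and $\rho_{10}\le2.5$. For $k\le135$ they are below the ratio 2.9444 stated by Zhang, Yuan, Xu and Li. For large $k$, the second term improves the known bound $3-\Theta(1/k)$, even for the problem without penalties. It is obtained by sampling blocks of about $\sqrt k$ consecutive levels instead of whole paths. We also show that the ratio $3-14k^{-1/3}$ is NP-hard to achieve for every constant $k\ge343$. Hence 2.9444 cannot be achieved for all constant $k$ unless P = NP.

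**Keywords** Submodular penalties · LP rounding · Branching process · $k$-level facility location problem

**Mathematics Subject Classification** 90C27 · 68W25

## 1 Introduction

The first constant ratio for the metric uncapacitated facility location problem (UFLP) is due to Shmoys et al. (1997). Later ratios include $1+2/e$ (Chudak and Shmoys 2003), 1.5 (Byrka and Aardal 2010) and 1.488 (Li 2013). Hajiaghayi et al. (2026), building on OpenAI (2026), attained the hardness threshold $1.463\ldots$ of Guha and Khuller (1999). Hayrapetyan et al. (2005) allowed a set of clients to be rejected at a submodular penalty. Li et al. (2015b) gave a 2-approximation for this variant. They also gave a general way of adding submodular penalties to an LP-based $\alpha$-approximation, with resulting ratio $(1-e^{-1/\alpha})^{-1}>\alpha+\frac12$.

In the $k$-level facility location problem ($k$-LFLP), a client is served by a sequence of $k$ facilities, one on each level. Aardal et al. (1999) obtained ratio 3, and Zhang (2006) obtained 1.77 for $k=2$. Byrka and Rybicki (2012) went below 3 for every constant $k$ by rounding a linear program on a forest. Byrka et al. (2013) refined this algorithm and extended it to linear penalties, with ratios 1.79, 1.97, 2.09 and 2.47 for $k=2,3,4$ and $10$. Both analyses give $3-\Theta(1/k)$ as $k$ grows. Krishnaswamy and Sviridenko (2012) proved a hardness bound of 1.61.

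For the $k$-level problem with submodular penalties ($k$-FLPSP), Li et al. (2012) obtained ratio 6 and Li et al. (2015a) obtained 3.314. Zhang et al. (2023) stated the ratio 2.9444 for every constant $k$.

Our main result, Theorem 2, is a randomized algorithm for metric $k$-FLPSP with expected ratio $\min\{\rho_k,\,3-1/(40\lceil\sqrt k\rceil)\}$ for each constant $k\ge2$. Some values of $\rho_k$ are as follows.

| $k$ | 2 | 3 | 4 | 5 | 6 | 10 | $\le135$ |
|---|---|---|---|---|---|---|---|
| bound on $\rho_k$ | 2.004 | 2.06 | 2.14 | 2.24 | 2.31 | 2.50 | $<2.9444$ |

The bound $\rho_k$ combines the rounding of Byrka and Rybicki with a random rejection threshold, as used by Li et al. (2015b). For $k\ge5$ it equals the ratio that Byrka and Rybicki obtained without penalties.

The bound $3-\Omega(1/\sqrt k)$ needs a new rounding. Earlier analyses gain over the factor 3 when an entire path of a client is opened, and they guarantee this with probability $\Theta(1/k)$. We show that opening one block of consecutive levels of the path already saves twice the length of that block, provided short connecting paths are opened above and below it. These connecting paths can be sampled at rate $O(1/\sqrt k)$. Thus about $\sqrt k$ blocks fit in a constant budget, and each succeeds with probability $\Omega(1/\sqrt k)$.

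We do not reach 2.9444 for $k>135$, and some restriction on $k$ is necessary. By Theorem 3, that ratio is NP-hard for every constant $k\ge2\cdot10^7$. The gap in the argument of Zhang et al. (2023) lies in their Lemmas 14 and 15. There a facility shared by several paths is charged to only one of them, whereas a greedy step must pay for every unopened facility of the path it adds. We use no result of that paper.

## 2 Problem statement and notation

An instance consists of a client set $\mathcal D$, disjoint facility sets $\mathcal F^1,\dots,\mathcal F^k$, a metric $c$ on their union, and opening costs $f_i\ge0$. It also has a nondecreasing submodular function $h$ on subsets of $\mathcal D$, with $h(\emptyset)=0$, given by a value oracle. A *path* is a sequence $p=(i_1,\dots,i_k)$ with $i_t\in\mathcal F^t$. Connecting client $j$ to $p$ costs $c_{jp}=c_{ji_1}+\sum_{t<k}c_{i_ti_{t+1}}$.

A solution opens facilities, rejects a set $S\subseteq\mathcal D$ at cost $h(S)$, and connects every other client to a path of open facilities. The minimum total cost is $OPT$. The $k$-LFLP is the case of prohibitively large penalties. Throughout, $k\ge2$ is a constant, and algorithms may sample uniform and Poisson random variables.

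We use the forest of Byrka and Rybicki (2012). A *node* of level $t$ is a sequence $v=(i_t,\dots,i_k)$, and its parent is $v^+=(i_{t+1},\dots,i_k)$. The roots have level $k$, and the nodes of level 1 are the paths. We write $u\preceq v$ if $u$ is $v$ or a descendant of $v$. Opening $v$ means opening its first facility $i_t$. Put $f_v=f_{i_t}$ and $\ell(v)=\sum_{s=t}^{k-1}c_{i_si_{s+1}}$.

Let $\hat h(z)=\int_0^1h(\{j:z_j>\theta\})\,d\theta$ be the Lovász extension of $h$. Our relaxation is
$$
\begin{aligned}
\min\quad&\sum_vf_vy_v+\sum_{j,p}c_{jp}x_{jp}+\hat h(z)\\
\text{s.t.}\quad&\sum_px_{jp}+z_j=1&&\forall j,\\
&x_{jv}:=\sum_{p\preceq v}x_{jp}\le y_v&&\forall j,v,\\
&y_v\le y_{v^+}&&\text{for all non-roots }v,\\
&0\le x_{jp},y_v,z_j\le1 .
\end{aligned}\tag{1}
$$
In some optimal solution, each open facility sends all its clients along one shortest continuation. Each facility then corresponds to at most one used node, so the value of (1) is at most $OPT$. The program has polynomially many variables, and $\hat h$ is a maximum of linear functions that can be separated greedily. Hence (1) is solvable in polynomial time (Grötschel et al. 1988).

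Fix an optimal solution and delete the nodes with $y_v=0$. Replace each tree by three copies, each carrying one third of $x$ and $y$. This preserves the constraints and the cost, and gives $0<y_v\le1/3$. For a set $Q$ of paths, write $x_j(Q)=\sum_{p\in Q}x_{jp}$.

## 3 LP-rounding approximation algorithm

Both of our roundings start with the following clustering, in the style of Aardal et al. (1999) and Chudak and Shmoys (2003). It has a target ratio $\rho>1$ and a parameter $\gamma\le3$ with $\gamma(1-1/\rho)\ge1$.

Call a client $j$ *eligible* if $z_j\le1/\rho$. For such a client put
$$\mu_j=1-z_j\ge1/\gamma,\qquad\sigma_j=1-\rho z_j\in[0,1].$$
Arrange the paths on $(0,\mu_j]$ by nondecreasing $c_{jp}$, giving $p$ a left-open interval of length $x_{jp}$. Let $p_j(u)$ be the path at position $u$, and let $d_j(u)$ be its connection cost. Define
$$R_j=d_j(1/\gamma),\qquad A_j=\gamma\int_0^{1/\gamma}d_j(u)\,du,\qquad B_j=2R_j+A_j .$$
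The paths $p_j(u)$ with $u\le1/\gamma$ are the *near paths* of $j$. Two eligible clients are *neighbors* if they have near paths in a common tree.

**Marking.** Scan the eligible clients by nondecreasing $R_j+A_j$, and make a client a *center* if no earlier center is its neighbor. Each center $j$ independently draws $u$ uniformly from $(0,1/\gamma]$ and marks $p_j(u)$ and all its ancestors.

**Assignment.** After facilities have been opened, draw $\theta$ uniformly from $[0,1/\rho]$, independently of everything else. Reject $\{j:z_j>\theta\}$, and connect every other client to its cheapest path of open facilities.

Each tree contains near paths of at most one center. Thus the probability $\nu_v$ that $v$ is marked is at most $\gamma y_v$. Every eligible client $j$ has a center $j'$, possibly itself, with
$$R_{j'}+A_{j'}\le R_j+A_j,\qquad c_{jj'}\le R_j+R_{j'},\qquad c_{jj'}+A_{j'}\le B_j. \tag{2}$$
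The second inequality uses the common root, and the third follows from the first two.

When the client is fixed, we omit the index $j$ from $\mu,\sigma,z,d,R,A,B$. As in Li (2013), write $d$ as a finite sum of step functions, $d(u)=\sum_m\Delta_m\mathbf 1[u>m]$, with $\Delta_m\ge0$ and $m\in[0,\mu)$. Then
$$\sum_pc_{jp}x_{jp}=\sum_m\Delta_m(\mu-m),\qquad B=\sum_{m<1/\gamma}\Delta_m(3-\gamma m). \tag{3}$$
Let $\Gamma_j$ be the cost for $j$ of its cheapest path of open facilities.

**Lemma 1** *Suppose every node $v$ is opened with probability at most $\rho y_v$. Suppose also that every eligible client $j$ has a function $K$ with $\mathbb E\Gamma_j\le\sum_m\Delta_mK(m)$ and*
$$\sigma K(m)\le\rho(\mu-m)\qquad(0\le m<\mu). \tag{4}$$
*Then the expected total cost is at most $\rho\,OPT$.*

*Proof* The expected opening cost is at most $\rho\sum_vf_vy_v$. The expected penalty is $\rho\int_0^{1/\rho}h(\{j:z_j>\theta\})\,d\theta\le\rho\hat h(z)$. An ineligible client is always rejected. An eligible client $j$ is served with probability $\sigma_j$, independently of $\Gamma_j$. By (3) and (4), its expected connection cost is at most $\rho\sum_pc_{jp}x_{jp}$. □

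Define $q_1=1$ and $q_{t+1}=1-e^{-q_t}$, and write $q=q_k$. Let $\rho_k$ be the least $\rho\ge2$ such that
$$\sigma\big(e^{-q}+e^{-q(\rho-1+\sigma)}-1\big)\le\rho-2\qquad\text{for all }\sigma\in[0,1]. \tag{5}$$
The bracket is at most $2e^{-q}-1<1$, so $\rho_k<3$.

**Algorithm 1**

**Step 1.** Perform the marking with $\gamma=\rho=\rho_k$. Put $\bar y_v=\gamma y_v$, and let $\bar y_{v^+}=1$ when $v$ is a root.

**Step 2.** For each node $v$, toss an independent coin with success probability $(\bar y_v-\nu_v)/(\bar y_{v^+}-\nu_v)$, where $0/0=0$. Call $v$ *active* if it is marked or its coin succeeds. Open $v$ if it and all its ancestors are active.

**Step 3.** Perform the assignment.

Step 2 is the rounding of Garg et al. (2000) as modified by Byrka and Rybicki (2012). The next lemma is essentially due to the latter authors.

**Lemma 2** *Algorithm 1 opens each node $v$ with probability $\bar y_v$. For every client $j$ and set $Q$ of level-1 nodes, the probability that no node of $Q$ is opened is at most $e^{-q\gamma x_j(Q)}$.*

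*Proof* A marked node is always opened. By induction from the roots, the probability that $v^+$ is opened and $v$ is unmarked is $\bar y_{v^+}-\nu_v$. So $v$ is opened with probability $\nu_v+(\bar y_v-\nu_v)=\bar y_v$.

Let $E_v$ be the event that some $p\in Q$ with $p\preceq v$ is opened. Put $x'_v=\gamma x_j(\{p\in Q:p\preceq v\})\le\bar y_v$. We show that $\Pr[E_v]\ge q_tx'_v$ on level $t$. This is clear for $t=1$.

Condition on a node $u$ of level $t+1$ being opened. At most one child of $u$ is marked; let $\tau_v$ be the conditional probability that it is $v$. Given which child is marked, if any, the events $E_v$ for the children are independent. The probability of $E_v$ is some $\alpha_v$ if $v$ is marked and some $\beta_v$ otherwise. Marks only add active nodes, so $\alpha_v\ge\beta_v$. The conditional probability that no $E_v$ occurs is therefore
$$\Big(1-\sum_v\tau_v\frac{\alpha_v-\beta_v}{1-\beta_v}\Big)\prod_v(1-\beta_v)\le\prod_v\big(1-\beta_v-\tau_v(\alpha_v-\beta_v)\big)=\prod_v\Big(1-\frac{\Pr[E_v]}{\bar y_u}\Big).$$
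If some $\beta_v=1$, the probability is zero and the bound still holds. By concavity,
$$\Pr[E_u]\ge\bar y_u\big(1-e^{-q_tx'_u/\bar y_u}\big)\ge q_{t+1}x'_u .$$

Finally, group the roots by the center that can mark them, with one more group for the remaining roots. The product bound holds within each group, by adding a dummy parent that is always open. Different groups are independent. So the required probability is at most $\prod_{o\text{ root}}(1-qx'_o)\le e^{-q\gamma x_j(Q)}$. □

A client with no cheap opened path falls back on the path of its center. The length of that path is correlated with this event. We control the correlation by a case distinction modeled on Byrka and Aardal (2010).

**Lemma 3** *Let $j$ be eligible, and let $X$ be the minimum of $c_{jp}$ over the level-1 nodes opened by Algorithm 1. With $\psi(s)=s+\max\{s-R,0\}$, we have $\mathbb E\Gamma_j\le\mathbb E\min\{\psi(X),B\}$.*

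*Proof* Let $j'$ be the center in (2), let $p'$ be its marked path, and put $W=c_{j'p'}$. Then $W\le R_{j'}$, $\mathbb EW=A_{j'}$ and $\Gamma_j\le\min\{X,c_{jj'}+W\}$. If $c_{jj'}+R_{j'}\le B$, we are done. Otherwise (2) gives
$$c_{jj'}>2R+A-R_{j'}\ge R+A_{j'}. \tag{6}$$

Let $E$ be the event $\psi(X)\le B$. Let $E_0\subseteq E$ be the event that this inequality would still hold with the marks of $j'$ erased and all coins unchanged. Then $E_0$ is independent of $W$, so
$$\mathbb E\big[(W-A_{j'})\mathbf 1_{\overline E}\big]=\mathbb E\big[(A_{j'}-W)\mathbf 1_{E\setminus E_0}\big].$$
On $E\setminus E_0$, a path attaining $X$ lies in the tree of $p'$. Hence $c_{jj'}\le X+W$, and (6) gives $A_{j'}-W\le X-R$. Using $c_{jj'}+A_{j'}\le B$, we obtain
$$\mathbb E\Gamma_j\le\mathbb E[X\mathbf 1_E]+B\Pr[\overline E]+\mathbb E\big[(W-A_{j'})\mathbf 1_{\overline E}\big]\le\mathbb E[\psi(X)\mathbf 1_E]+B\Pr[\overline E].\qquad\square$$

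**Theorem 1** *For metric $k$-FLPSP with constant $k\ge2$, the expected cost of Algorithm 1 is at most $\rho_k\,OPT$.*

*Proof* Lemma 2 gives the opening condition of Lemma 1. Fix an eligible client, and let $\xi$ be exponential with rate $q\gamma$. By Lemma 2, $X$ is stochastically dominated by the variable that equals $d(\xi)$ if $\xi\le\mu$ and $\infty$ otherwise. Lemma 3 gives
$$\mathbb E\Gamma_j\le\int_0^\mu q\gamma e^{-q\gamma u}\psi(d(u))\,du+e^{-q\gamma\mu}B .$$
Applying $\psi$ to $d$ doubles exactly the steps with $m\ge1/\gamma$. Put $n=\rho m$ and $M=\rho\mu=\rho-1+\sigma\ge1$. By (3), the right side equals $\sum_m\Delta_mK(m)$, where
$$K(m)=\begin{cases}e^{-qn}+(2-n)e^{-qM},&n<1,\\ 2(e^{-qn}-e^{-qM}),&n\ge1.\end{cases}$$
Condition (4) reads $\sigma K(m)\le M-n$. For $n\ge1$ it holds because $K(m)\le2qe^{-q}(M-n)\le M-n$.

The first expression for $K$ is convex in $n$, so it suffices to check it at $n=1$ and $n=0$. At $n=1$ we need $\sigma(e^{-q}+e^{-qM})\le M-1$, which is (5). At $n=0$ we have
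$$\sigma(1+2e^{-qM})\le1+\sigma(e^{-q}+e^{-qM})\le M .$$
Lemma 1 completes the proof. □

We now evaluate $\rho_k$. The left side of (5) is concave in $\sigma$. For $(k,\rho)=(2,2.004)$, $(3,2.06)$ and $(4,2.14)$, its maximum is attained near $\sigma=0.10$, $0.49$ and $0.89$, and is less than $0.003$, $0.054$ and $0.139$, respectively.

For $k\ge5$ we have $q\le0.3121$. The derivative at $\sigma=1$ is then at least $(1-q)e^{-3q}+e^{-q}-1>0$ whenever $\rho\le3$. Thus $\rho_k$ is the solution of
$$\rho=1+e^{-q}+e^{-q\rho}\qquad(k\ge5).$$
The bounds $1/s\le\coth s\le1/s+s/3$ give
$$\frac1s+\frac12\le\frac1{1-e^{-s}}\le\frac1s+\frac12+\frac s{12}\qquad(s>0). \tag{7}$$
Consequently $\frac{k+1}2\le\frac1{q_k}\le\frac{k+1}2+\frac{\ln k}6$, and $\rho_k=3-\Theta(1/k)$. For $k\le135$ we get $q>0.0145$. Then $1+e^{-q}+e^{-2.9444q}<2.944$, so $\rho_k<2.9444$.

Our second rounding needs random connecting paths that are short for all clients simultaneously. They come from the polymatroid greedy algorithm (Edmonds 1970).

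**Lemma 4** *Let $v$ be a node of level at least $t$, and let $N$ be the set of level-$t$ nodes $u\preceq v$. In polynomial time one can construct a map $G_{v,t}$ from an interval $(0,g]$ to $N$ with the following properties.*

*(a) For each $u\preceq v$, the set $\{\xi:G_{v,t}(\xi)\preceq u\}$ has measure at most $y_u$.*

*(b) For each $L$, the set $\{\xi:\ell(G_{v,t}(\xi))\le L\}$ is an interval $(0,g_{v,t}(L)]$, and*
$$g_{v,t}(L)\ge\sum_{u\in N:\ \ell(u)\le L}x_{ju}\qquad\text{for every client }j .$$
*Moreover, $g_{v,t}(L)>0$ if some $u\in N$ has $\ell(u)\le L$.*

*Proof* Scan $N$ by nondecreasing $\ell$. Give each node the largest weight that keeps the total weight in the subtree of every $u\preceq v$ at most $y_u$. Lay out these weights consecutively to define $G_{v,t}$. Then (a) holds, and the first weight is positive.

Stop the scan after the nodes with $\ell\le L$. Each scanned node lies in the subtree of a node whose constraint is tight. The maximal tight nodes have disjoint subtrees, so their $y$-values sum to $g_{v,t}(L)$. Applying $x_{ju}\le y_u$ to these nodes proves (b). □

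Set
$$r=\lceil\sqrt k\,\rceil,\qquad a=\frac{0.09}r,\qquad\Lambda=1.3 .$$
Partition the levels $1,\dots,k-1$ into at most $r$ *blocks*, each consisting of at most $r$ consecutive levels. All random choices below are independent.

**Algorithm 2**

**Step 1.** Perform the marking with $\gamma=1.51$ and $\rho=3-1/(40r)$. Open all marked nodes.

**Step 2.** For each root $o$, sample a Poisson process of rate $\Lambda$ on the domain of $G_{o,1}$. For each point $\xi$, open $G_{o,1}(\xi)$ and its ancestors.

**Step 3.** For each block $[t,t']$ and each root $o$, sample a Poisson process of rate $a$ on the domain of $G_{o,t'+1}$. For each point $\xi$, do the following.

- (i) Open $G_{o,t'+1}(\xi)$ and its ancestors.
- (ii) For each node $u\preceq o$ of level $t'$, put $H_u=g_{o,t'+1}(\ell(u^+))>0$. If $\xi\le H_u$, create a Poisson number of *particles* at $u$, with mean $ry_u/H_u$.
- (iii) Each particle at a node $u$ of level greater than $t$ creates, at each child $v$, a Poisson number of particles with mean $y_v/y_u$. Open every node that receives a particle.
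- (iv) Each particle at a node $v$ of level $t$ draws $\zeta$ uniformly from $(0,ry_v]$. If $G_{v,1}(\zeta)$ is defined, open it and its ancestors up to $v$.

**Step 4.** Perform the assignment.

Here $\rho>2.98$, so $\gamma(1-1/\rho)\ge1$ as required. The complete algorithm uses both roundings.

**Algorithm 3**

**Step 1.** Solve (1), and run Algorithms 1 and 2 on its solution.

**Step 2.** Return the cheaper result.

## 4 Analysis

It remains to analyze Algorithm 2. We first bound its opening cost and then the connection cost of one client.

**Lemma 5** *Algorithm 2 runs in expected polynomial time and opens each node $v$ with probability at most $\rho y_v$.*

*Proof* We bound the expected number of times that $v$ is opened. Steps 1 and 2 contribute at most $\gamma y_v$ and $\Lambda y_v$.

Fix a block $[t,t']$. A node $u$ of level $t'$ receives $aH_u\cdot ry_u/H_u=ary_u$ particles in expectation. By (iii), the same formula holds throughout the block. If $v$ is above the block, (i) contributes at most $ay_v$ by Lemma 4(a). If $v$ is below the block and $u$ is its level-$t$ ancestor, (iv) contributes at most $ary_u\cdot y_v/(ry_u)=ay_v$.

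There are at most $r$ blocks, and $v$ lies in at most one of them. The total is at most
$$\big(\gamma+\Lambda+(2r-1)a\big)y_v=(2.99-0.09/r)\,y_v\le\rho y_v .$$
The same count shows that the expected number of points and particles is polynomial. □

Fix an eligible client $j$. For a path $p=(i_1,\dots,i_k)$ and a block $b=[t,t']$, put
$$s_b(p)=c_{ji_1}+\sum_{l=t}^{t'}c_{i_li_{l+1}} .$$
Since the blocks cover the levels $1,\dots,k-1$,
$$\sum_bs_b(p)\ge c_{jp}. \tag{8}$$

**Lemma 6** *Let $p$ be a path and $b=[t,t']$ a block. Suppose that:*

- *the facilities of $p$ on levels $t,\dots,t'$ are open;*
- *some path $p'$ with the same level-$t$ node as $p$ has $\ell(p')\le\ell(p)$, and its facilities on levels $1,\dots,t$ are open;*
- *some level-$(t'+1)$ node $v$ in the tree of $p$ has all its facilities open, and $\ell(v)$ is at most the length of $p$ from level $t'+1$ to level $k$.*

*Then these facilities serve $j$ at cost at most $3c_{jp}-2s_b(p)$.*

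*Proof* Let $L_1,L_2,L_3$ be the lengths of $p$ from level 1 to $t$, from $t$ to $t'+1$, and from $t'+1$ to $k$. Walk from $j$ along $p$ to level $t$. Descend along $p'$ to level 1 and return. Continue along $p$ to the root. Descend along $v$ to level $t'+1$ and return.

This walk visits open facilities of levels $1,\dots,k$ in order. Its length is at most $c_{ji_1}+3L_1+L_2+3L_3=3c_{jp}-2s_b(p)$. Shortcutting it proves the lemma. □

Let $Y$ be the cheapest connection cost of $j$ through facilities opened in Steps 2 and 3, with $Y=\infty$ if there is no such connection.

**Lemma 7** *For $\tau\ge0$, let $Q_0=\{p:3c_{jp}\le\tau\}$, and let $Q_b=\{p:3c_{jp}-2s_b(p)\le\tau\}$ for each block $b$. Then*
$$\Pr[Y>\tau]\le\exp\Big(-\Lambda x_j(Q_0)-\frac a4\sum_bx_j(Q_b)\Big).$$

*Proof* Consider Step 2 at a root $o$ whose tree meets $Q_0$. Among the paths of $Q_0$ in this tree, let $p$ maximize $\ell$. By Lemma 4(b), any point $\xi\le x_j(\{p'\in Q_0:p'\preceq o\})$ opens a path of length at most $\ell(p)$. Client $j$ can use that path at cost at most $c_{jp}+2\ell(p)\le\tau$. So Step 2 fails to give cost at most $\tau$ with probability at most $e^{-\Lambda x_j(Q_0)}$.

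Now fix a block $b=[t,t']$ and a root $o$, and put $x'_v=x_j(\{p\in Q_b:p\preceq v\})\le y_v$. Call a particle at a level-$t$ node $v$ *good* if it chooses in (iv) a path $p'$ with $\ell(p')\le\ell(p)$ for some $p\in Q_b$, $p\preceq v$. Call a higher particle, or a point $\xi$, good if it creates a good particle. The condition $\xi\le H_u$ in (ii) ensures that $\ell(G_{o,t'+1}(\xi))\le\ell(u^+)$. Hence, by Lemma 6, a good point implies $Y\le\tau$.

By Lemma 4(b), a particle at a level-$t$ node $v$ is good with probability at least $x'_v/(ry_v)$. Suppose that, for some $n$, the bound $x'_v/(ny_v)$ holds at all children $v$ of $u$. Then a particle at $u$ is good with probability at least
$$1-\exp\Big(-\frac{x'_u}{ny_u}\Big)\ge\frac{x'_u}{(n+1)y_u},$$
using $1-e^{-s}\ge s/(1+s)$ and $x'_u\le y_u$. The block has at most $r$ levels. So a particle at a level-$t'$ node $u$ is good with probability at least $x'_u/(2ry_u)$.

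In the following sums, $u$ and $u'$ range over the level-$t'$ nodes below $o$. Define
$$I(\xi)=\sum_u\frac{x'_u}{H_u}\mathbf 1[\xi\le H_u].$$
A point at $\xi$ is good with probability at least $1-e^{-I(\xi)/2}\ge I(\xi)/2-I(\xi)^2/8$. We have $\int I=x'_o$. Since $H_u$ is nondecreasing in $\ell(u^+)$,
$$\int I^2=\sum_{u,u'}\frac{x'_ux'_{u'}}{\max\{H_u,H_{u'}\}}\le2\sum_u\frac{x'_u}{H_u}\sum_{u':\ \ell((u')^+)\le\ell(u^+)}x'_{u'}\le2x'_o .$$
The last step holds because the inner sum is at most $H_u$ by Lemma 4(b).

The number of good points is therefore Poisson with mean at least $a(x'_o/2-x'_o/4)=ax'_o/4$. Multiplying the failure probabilities over all roots and blocks proves the lemma. □

**Lemma 8** *With $\delta=a/(2\Lambda)$,*
$$\mathbb E\Gamma_j\le(3-\delta)\int_0^\mu\Lambda e^{-\Lambda u}d(u)\,du+e^{-\Lambda\mu}B .$$

*Proof* By (2), the path marked by the center of $j$ has expected connection cost at most $B$ for $j$. It is independent of $Y$, so Jensen's inequality gives $\mathbb E\Gamma_j\le\mathbb E\min\{Y,B\}$.

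For comparison, take a Poisson process of rate $\Lambda$ on $(0,\mu]$. Independently give each point at most one label, using each block $b$ with probability $a/(4\Lambda)$. This is possible because $ra<4\Lambda$. A point $u$ has value $3d(u)-2s_b(p_j(u))$ if its label is $b$, and $3d(u)$ if it has no label.

Let $Y^*$ be the least value of a point, or $\infty$ if there is none. The number of points of value at most $\tau$ is Poisson with mean at most $\Lambda x_j(Q_0)+\frac a4\sum_bx_j(Q_b)$. So $Y^*$ stochastically dominates $Y$ by Lemma 7.

Bound $\min\{Y^*,B\}$ by the value of the leftmost point if there is one, and by $B$ otherwise. The leftmost point has density $\Lambda e^{-\Lambda u}$. Given its position $u$, its expected value is at most $(3-\delta)d(u)$ by (8). □

**Theorem 2** *For metric $k$-FLPSP with constant $k\ge2$, Algorithm 3 runs in expected polynomial time, and its expected cost is at most*
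$$\min\Big\{\rho_k,\ 3-\frac1{40\lceil\sqrt k\,\rceil}\Big\}\,OPT .$$

*Proof* By Theorem 1 and Lemmas 1 and 5, it suffices to verify (4) for Algorithm 2. By Lemma 8 and (3), we may take
$$K(m)=(3-\delta)(e^{-\Lambda m}-e^{-\Lambda\mu})+e^{-\Lambda\mu}(3-\gamma m)\,\mathbf 1[m<1/\gamma].$$
This function is convex on $[0,1/\gamma)$ and on $[1/\gamma,\mu]$. It jumps down at $1/\gamma$ and vanishes at $\mu$. Only two cases need checking.

*Case 1: $m=0$.* We have $\delta(1-e^{-\Lambda})>0.0251/r>3-\rho$. By concavity, $1-e^{-\Lambda\mu}\ge\mu(1-e^{-\Lambda})$. Thus
$$K(0)=3-\delta(1-e^{-\Lambda\mu})\le3-(3-\rho)(1-z)\le\rho(1+z).$$
Since $\rho\ge2$, it follows that $\sigma K(0)\le\rho(1-\rho z)(1+z)\le\rho(1-z)=\rho\mu$.

*Case 2: $m\uparrow1/\gamma$.* The limit of $K(m)$ is at most
$$3e^{-\Lambda/\gamma}-e^{-\Lambda\mu}\le3e^{-1.3/1.51}-e^{-1.3}<0.996 .$$
Also $\rho(1-1/\gamma)\ge1$, so $\rho(\mu-1/\gamma)\ge1-\rho z=\sigma$.

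Hence (4) holds, and the theorem follows. □

## 5 Lower bound

We show that the gain over 3 in Theorem 2 cannot be raised beyond order $k^{-1/3}$, even without penalties. Recursive set cover constructions were used for $k$-LFLP by Krishnaswamy and Sviridenko (2012). The comparison with a branching process is in the spirit of Halperin and Krauthgamer (2003).

**Lemma 9** (Feige 1998; see Feige et al. 2004) *For all constants $c_0,\varepsilon>0$, given a set system on a universe $U$ and an integer $m$, it is NP-hard to distinguish the following cases.*

*Yes: some $m$ sets cover $U$.*

*No: for every $t\le c_0m$, any $t$ sets leave at least a $(1-1/m)^t-\varepsilon$ fraction of $U$ uncovered.*

Instances with bounded $m$ can be decided by enumeration, so we may take $m$ large. After adjusting the constants, we may assume in the No case that any $t\ge0$ sets leave at least an $e^{-t/m}-\varepsilon$ fraction uncovered. (This is trivial when $t\ge m\ln(1/\varepsilon)$.)

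Consider any list of sets $S_v$ of the system, with numbers $\pi_v\in[0,1]$. Keep each $S_v$ independently with probability $\pi_v$ and apply Jensen's inequality. In the No case, a uniform element $x\in U$ then satisfies
$$\mathbb E_x\prod_{v:\ x\in S_v}(1-\pi_v)\ge\exp\Big(-\sum_v\pi_v/m\Big)-\varepsilon . \tag{9}$$

**Construction.** Put $b=\lceil k^{1/3}\rceil$, $w=\lceil k/b\rceil$, $\eta=2/b$ and $\varepsilon=k^{-3}$. Call level $k+1-d$ *depth* $d$. Put $\alpha(d)=w\lfloor(d-1)/w\rfloor$. Depths with the same value of $\alpha$ form a *window*, and there are at most $b$ windows.

- The clients are the $N=|U|^k$ sequences $(x_1,\dots,x_k)\in U^k$. They have depth $k+1$.
- A facility of depth $d$ is a tuple $(S_1,\dots,S_d;x_1,\dots,x_{\alpha(d)})$ of sets of the system and elements, with $x_i\in S_i$ for $i\le\alpha(d)$. Its opening cost is $\eta N|U|^{-\alpha(d)}m^{-(d-\alpha(d))}$. For $d>1$, its parent is obtained by truncation to depth $d-1$.
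- A client *fits* this facility if it begins with $x_1,\dots,x_{\alpha(d)}$ and its $i$th coordinate lies in $S_i$ for all $i\le d$.

Join each facility to its parent, and each client to the depth-$k$ facilities it fits. All edges have length 1. The metric is the shortest-path distance, truncated at $3k$. For constant $k$ the instance has polynomial size.

Fix a solution. For a client $j$ and a window $J$, let $Z_J(j)$ be the largest number of open facilities in $J$ that $j$ fits and that lie on one root-to-leaf path.

**Lemma 10** *The connection cost of $j$ is at least $3k-2(w+1)-2\sum_JZ_J(j)$.*

*Proof* We may assume that the cost is less than $3k$. Expand the connection into a walk from $j$ to a root. This walk visits an open facility at every depth.

For each $g\in\{1,\dots,k\}$, the walk crosses between depths $g+1$ and $g$ an odd number of times. Let $T$ be the set of $g$ for which it crosses exactly once. The length of the walk is at least $3k-2|T|$, so assume $T\ne\emptyset$.

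Let $g^*=\max T$, and let $u$ be the depth-$g^*$ facility reached by that crossing. Every edge used up to this moment preserves the first $\alpha(g^*)$ element coordinates. Hence $j$ fits all ancestors of $u$ of depth at most $\alpha(g^*)$.

Take $g\in T$ with $g<\alpha(g^*)$. The walk is at depths $g+1,\dots,g^*$ exactly between its crossings at $g^*$ and at $g$. During this time it uses only forest edges. So the only depth-$(g+1)$ facility it ever visits is the ancestor of $u$ at that depth. This ancestor must be open, and $j$ fits it.

At most $w+1$ elements of $T$ lie in $[\alpha(g^*),g^*]$. Thus $|T|\le w+1+\sum_JZ_J(j)$. □

**Lemma 11** *In the No case, fix a window $J$ with offset $\alpha$, and fix a prefix $x_1,\dots,x_\alpha$. Give each depth-$d$ facility $v$ of $J$ with this prefix the weight $\omega_v=m^{-(d-\alpha)}$, and let $W'$ be the total weight of the open ones. For a uniform client $j$ with this prefix,*
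$$\mathbb EZ_J(j)\le2\sqrt{2W'}+w^2\varepsilon .$$

*Proof* Make these facilities into one tree by adding a closed dummy root $o$ of depth $\alpha$ and weight 1. The *rank* of an open facility is the number of open facilities from $o$ down to it, itself included. Fix $n\ge1$, call the open facilities of rank $n$ *targets*, and delete their proper descendants. Then $Z_J(j)\ge n$ only if $j$ fits a target. Put $\pi_v=1$ for targets, and otherwise put
$$\pi_v=1-\exp\Big(-\sum_{u\text{ child of }v}\pi_u/m\Big).$$

Let $V$ be a set of nodes of one depth $d$. Consider the event that no $v\in V$ has a downward path to a target along which every set after depth $d$ contains the corresponding coordinate of $j$. We claim that its probability is at least
$$\prod_{v\in V}(1-\pi_v)-(\alpha+w-d)\varepsilon .$$
This is trivial if $V$ contains a target or $d$ is the last depth of $J$. Otherwise condition on $x_{d+1}$, apply the claim inductively to the children of $V$ whose last set contains $x_{d+1}$, and use (9). Taking $V=\{o\}$ gives
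$$\Pr[Z_J(j)\ge n]\le\pi_o+w\varepsilon .$$

If there is no target, then $\pi_o=0$. Otherwise, let $W_t$ and $P_t$ be the sums of $\omega_v$ and of $\omega_v\pi_v$ over the open facilities of rank $t$. Every non-target satisfies $\omega_v\pi_v\le\sum_{u\text{ child of }v}\omega_u\pi_u$. Use this at closed nodes, and use Jensen's inequality over the open nodes of rank $t<n$. We get
$$\pi_o\le P_1,\qquad P_t\le W_t\big(1-e^{-P_{t+1}/W_t}\big),\qquad P_n=W_n .$$
By (7), $1/P_t\ge1/P_{t+1}+1/(2W_t)$. The Cauchy–Schwarz inequality now gives
$$\frac1{\pi_o}\ge\sum_{t=1}^n\frac1{2W_t}\ge\frac{n^2}{2W'} .$$
Sum the tail bounds over $n\le w$, using $\int_0^\infty\min\{1,2W'/s^2\}\,ds=2\sqrt{2W'}$. □

**Theorem 3** *For every constant $k\ge343$, it is NP-hard to approximate metric $k$-LFLP, and hence metric $k$-FLPSP, within $3-14k^{-1/3}$.*

*Proof* In the Yes case, assign to each element $x$ a set $S(x)$ of the cover that contains it. Serve the client $(x_1,\dots,x_k)$ through the facilities it fits with $S_i=S(x_i)$. At most $|U|^{\alpha(d)}m^{d-\alpha(d)}$ facilities are used at depth $d$. So $OPT\le Nk(1+\eta)$.

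In the No case, take any solution and write its opening cost as $\eta NW$. Then $W$ is the sum over the windows of the mean of $W'$ over the prefixes. By Lemma 11 and concavity, the mean of $\sum_JZ_J(j)$ over all clients is at most $2\sqrt{2bW}+1$. By Lemma 10, the total cost divided by $N$ is at least
$$3k-2w-4+\eta W-4\sqrt{2bW}\ \ge\ 3k-2w-4-8b/\eta .$$

Put $\kappa=k^{1/3}\ge7$, so that $\kappa\le b\le8\kappa/7$ and $w\le\kappa^2+1$. The ratio between the two cases is at least
$$3-\frac6b-\frac{2w+4+4b^2}k\ \ge\ 3-\frac1\kappa\Big(8+\frac6{49}+\frac{256}{49}\Big)\ >\ 3-\frac{14}\kappa .\qquad\square$$

## 6 Conclusion

For every constant $k\ge2$, we obtained a randomized approximation ratio below 3 for metric $k$-FLPSP. The ratio is below 2.9444 for $k\le135$, while 2.9444 is NP-hard for $k\ge2\cdot10^7$. Our results do not decide whether it is attainable between these values.

For large constant $k$, with or without penalties, the ratio $3-\Omega(k^{-1/2})$ is achievable and $3-14k^{-1/3}$ is NP-hard. The correct exponent remains open. We did not optimize the constant $1/40$, and the bound for Algorithm 2 is better than that for Algorithm 1 only when $k$ is very large. Both algorithms solve a relaxation whose size is exponential in $k$, and it would be interesting to obtain the same guarantees combinatorially.
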